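\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Cover}{\textsc{BudgetCover}}
\newcommand{\Multi}{\textsc{MultiCent}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Allocation in Lipschitz Spaces under\\ Any Fixed Number of Budgets}
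\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyperparameter search must decide which configurations to train and for how long,
often under several limits at once. We study Unknown Value Probing with any fixed number
of polynomially bounded budgets, any number of fidelity levels, and
configuration-dependent costs. We compute in polynomial time a schedule that respects
every budget and whose worst-case loss is at most $11$ times that of the best
deterministic adaptive algorithm. This follows from a covering theorem for general
metrics. Suppose each candidate ball has its own radius and its own cost vector. If some
family of candidates covers the points within the budgets, then we find a family within
the same budgets that covers them once its radii are multiplied by $11$. For Non-Uniform
$k$-Center, a constant factor is known when the number of radii is fixed and is NP-hard
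to obtain otherwise. Our theorem shows that the obstacle is the number of budgets: the
number of radii can be arbitrary. Hardness results show that both restrictions on the
budgets are necessary.
\end{abstract}

\section{Introduction}

Training one configuration tells us something about its neighbors, and a longer run tells
us more. Bateni, Esfandiari, HosseinGhorban, Mirrokni and Shahdaei~\cite{uvp} capture
this in the \emph{Unknown Value Probing} (UVP) model. Their algorithm \textsc{FullCent}
trains $k$ greedy centers to completion. It attains a $1-2\epsilon r_k^\star$ fraction of
the best value, where $\epsilon$ is the smoothness constant and $r_k^\star$ is the optimal
$k$-center radius. Their adaptive algorithm has the same guarantee.

This bound takes no credit for short runs, so it does not say how to divide resources
between many short runs and a few long ones. It also allows only one budget. In practice
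one may have to limit total compute, the number of launched jobs, and the use of a scarce
accelerator, and each cost may depend on the configuration.

We show that the worst-case allocation problem is exactly a covering problem. Each
possible run is a ball whose radius grows with its fidelity, and the chosen balls must
cover the search space within all the budgets. This covering problem contains knapsack
center, colorful $k$-center, and Non-Uniform $k$-Center with a fixed number of radii. Our
main result approximates it within an absolute constant for every fixed number of budgets.

\subsection{Problem Formulation}

Let $\X$ be a set of $n$ configurations with a metric $d$. As in~\cite{uvp}, the unknown
value of $\x$ at fidelity $b\in\{0,\dots,T\}$ is $A(\x,b)\in[0,1]$, with $A(\x,0)=0$.
There are $m$ resources and a budget vector $K\in\Z_{\ge0}^m$. Training $\x$ up to
fidelity $b$ has a known cumulative cost $c(\x,b)\in\Z_{\ge0}^m$, which is non-decreasing
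in $b$ and zero at $b=0$. A \emph{schedule} $\bb=(b_\x)_{\x\in\X}$ is feasible if
$\sum_\x c(\x,b_\x)\le K$. Its value is $\max_\x A(\x,b_\x)$, and the benchmark is
$\mathrm{OPT}=\max_\x A(\x,T)$. The model of~\cite{uvp} has $m=1$ and $c(\x,b)=b$.

\paragraph{Assumptions.}
We call $A$ \emph{admissible} if it satisfies three conditions. The first two come
from~\cite{uvp}. The constant $\epsilon>0$ and the function $\phi$ are part of the input.

\begin{assumption}[Monotonicity]\label{as:mono}
Each curve $A(\x,\cdot)$ is non-decreasing.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$A(\x,b)\ge(1-\epsilon d(\x,\x'))A(\x',b)$ for all $\x,\x',b$.
\end{assumption}

\begin{assumption}[Progress]\label{as:progress}
$A(\x,b)\ge\phi(b)A(\x,T)$ for all $\x,b$, where $\phi$ is non-decreasing, $\phi(0)=0$ and
$\phi(T)=1$.
\end{assumption}

Assumption~\ref{as:progress} is vacuous if $\phi(b)=0$ for $b<T$. Curves with diminishing
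returns satisfy it with $\phi(b)=(b-1)/(T-1)$ for $b\ge1$, when $T\ge2$.

\paragraph{Oracle Access Model.}
An adaptive algorithm repeatedly advances one configuration by one fidelity level and sees
the new value. Its final schedule must always be feasible. It has \emph{loss} at most
$\Delta$ if its value is at least $(1-\Delta)\mathrm{OPT}$ for every admissible $A$. Let
$\Delta^\star$ be the least loss of a deterministic adaptive algorithm with unlimited
computation, for the given metric, costs, budgets, $\epsilon$ and $\phi$.

\paragraph{Budgeted Ball Cover.}
An instance consists of a finite metric space $(V,\rho)$, clients $P\subseteq V$, a budget
$K\in\Z_{\ge0}^m$, and a list $\cB$ of candidate balls. A candidate $B$ has a center
$z_B\in V$, a radius $r_B\ge0$, and a cost $c(B)\in\Z_{\ge0}^m$. No relation between radii
and costs is assumed. Put
\[
B[t]=\{p\in P:\rho(p,z_B)\le t\,r_B\}.
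\]
A family $\cF\subseteq\cB$ is a \emph{$t$-cover} of $Z\subseteq P$ if
$Z\subseteq\bigcup_{B\in\cF}B[t]$. We call $t$ the \emph{dilation}, and omit $Z$ when
$Z=P$. A \emph{fractional $t$-cover} of $Z$ is a vector $x\ge0$ with
$\sum_{B:\,p\in B[t]}x_B\ge1$ for all $p\in Z$.

\paragraph{Notation.}
Vectors are compared coordinatewise, and $\one$ is the all-ones vector. Costs and weights
are summed over sets, as in $c(\cF)=\sum_{B\in\cF}c(B)$. Let $N=|V|+|\cB|+m$ and
$W=2+\max_aK_a$. Inputs are rational, and running times omit a polynomial factor in their
bit length.

\subsection{Our Results}

\paragraph{Covering.}
The main theorem allows arbitrarily many radii and violates no budget.

\begin{theorem}[See Theorem~\ref{thm:cover}]
If an instance of Budgeted Ball Cover has a $1$-cover of cost at most $K$, then an
$11$-cover of cost at most $K$ can be found deterministically in time $(NW)^{O(m^3)}$.
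\end{theorem}

The dilation is independent of $m$. Consequences include an $11$-approximation for
Non-Uniform $k$-Center with fixed numbers of radii, color classes and knapsack
constraints, and a constant approximation for colorful sum of radii under knapsack
constraints (Corollary~\ref{cor:clustering}).

\paragraph{Probing.}
For UVP we compete with the best deterministic algorithm on every search space.

\begin{theorem}[See Theorems~\ref{thm:minimax} and~\ref{thm:uvp}]
The optimal loss $\Delta^\star$ is attained by a non-adaptive schedule. A feasible
schedule with value at least $(1-11\Delta^\star)\mathrm{OPT}$ for every admissible $A$ can
be computed in time $(nTmW)^{O(m^3)}$.
\end{theorem}

Using only full runs cannot give such a guarantee. Take $n=T\ge2$ configurations at mutual
distance $1/\epsilon$, one budget of $T$ steps, and $\phi(1)=1-\eta$. One step on each
configuration has loss $\eta$, whereas one full run has loss $1$.

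\paragraph{Hardness.}
Unless $\mathrm P=\mathrm{NP}$, no constant is achievable in polynomial time if $m$ is part
of the input, or if two budgets are written in binary (Theorem~\ref{thm:hard}). We do not
determine the best dilation; it lies between $3$ and $11$.

\section{Related Work}

Successive Halving and Hyperband~\cite{sh,hb} divide one budget among fidelities without
using a metric. Multi-fidelity optimization of smooth functions is studied
in~\cite{fgv,mg}, with one cost measure and guarantees that depend on the unknown
function. We follow~\cite{uvp} in asking for worst-case guarantees on a finite metric.

When all radii are equal, Hochbaum and Shmoys~\cite{hs} obtain dilation $3$ for one
knapsack constraint, and Chen, Li, Liang and Wang~\cite{cllw} treat a fixed number of
them. Outliers correspond to balls of radius zero. Colorful $k$-center~\cite{bipv} has one
outlier budget per color. It has constant approximations for a fixed number of
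colors~\cite{jss,aakz}, also under a knapsack constraint~\cite{akz}. For arbitrary radii
and \emph{one} budget, the primal--dual argument of Charikar and Panigrahy~\cite{cp} gives
dilation $3$. Our contribution therefore concerns $m\ge2$.

In Non-Uniform $k$-Center each radius has its own cardinality budget. Chakrabarty, Goyal
and Krishnaswamy~\cite{cgk} ruled out a constant approximation in general and gave one for
two radii. Constant factors followed for three radii~\cite{cn,jrss}, with factor $22$, and
for four~\cite{iv}. Inamdar, Lochet and Panolan~\cite{ilp} recently obtained a constant
factor for every fixed number of radii, as reported in~\cite{bp}. For unboundedly many
radii, the algorithms of~\cite{cgk,bnz,bp} exceed the budgets. For colorful sum of radii,
constant approximations in time exponential in $k$ appear in~\cite{lgxz}. We know of no
earlier constant dilation for arbitrary radii and costs under two or more exact budgets.

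Several of our steps are borrowed. Guessing a few balls whose enlargement gains the most,
and treating isolated parts by dynamic programming, is an idea of Jia, Sheth and
Svensson~\cite{jss}. Lemma~\ref{lem:round} combines the tree reduction of~\cite{cgk}, the
vertex-counting argument of Adjiashvili, Baggio and Zenklusen~\cite{abz}, and the
selection rule of~\cite{cp}. Inamdar and Varadarajan~\cite{iv} replace the smallest radius
class by weights on points, using greedy clustering. The new steps are
Lemma~\ref{lem:penalty}, which uses LP duality to make such a replacement for any family
of balls, and the classification of balls that lets us apply it to all scales at once.

\section{Methodology}

\subsection{High-Level Strategy}

A fractional cover can be rounded with at most $m$ extra balls. These balls may be very
expensive, so we separate the balls whose rounding errors we can afford from those that
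must be chosen exactly.

\begin{enumerate}
\item \textbf{A reserve via enlargement.} Enlarging a few balls of a feasible solution
makes other balls redundant and frees part of the budget. Afterwards each remaining ball
is either \emph{soft}, meaning that the reserve can pay for an error on it, or
\emph{isolated}.
\item \textbf{Exact choices via laminarity.} The isolated candidates define a laminar
family of regions, on which dynamic programming tracks all budgets exactly.
\item \textbf{Decoupling via duality.} The cost of finishing with soft balls depends on
which isolated balls are chosen. We replace it by an additive penalty on uncovered
clients, taken from a short list computed before that choice is made.
\end{enumerate}

\subsection{\Cover}\label{sec:alg}

Discard every candidate with $c(B)\not\le K$. If some client now lies in no set $B[1]$,
report failure. Set $q=2m^2$. The algorithm tries every family $\cG$ of at most $mq$
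candidates and every $s\in\{0,\dots,W\}^m$. For such a \emph{guess}, define
\[
Q=P\setminus\bigcup_{G\in\cG}G[11],\qquad
\theta=s+\tfrac1{2q}\one,\qquad
L=K-c(\cG)-qs+\tfrac14\one .
\]
Once the guess is fixed, $tB$ denotes $B[t]\cap Q$, and $B$ used as a set means $1B$.

\paragraph{Soft and Isolated Balls.}
Define the \emph{size} of a candidate and the \emph{covering size} of $Z\subseteq Q$ by
\[
\sigma(B)=\frac1m\sum_{a=1}^m\frac{c_a(B)}{\theta_a},\qquad
\ell(Z)=\min\Big\{\sum_{B\in\cB}\sigma(B)x_B:\ x\text{ is a fractional $3$-cover of }Z\Big\}.
\]
The function $\ell$ is monotone and subadditive, and each value is a linear program. For
every family $\cF$,
\begin{equation}\label{eq:size}
c(\cF)\le\theta\ \Longrightarrow\ \sigma(\cF)\le1,
\qquad\text{and}\qquad c(\cF)\le m\,\sigma(\cF)\,\theta .
\end{equation}
A candidate $B$ is
\begin{itemize}
\item \emph{soft} if $\sigma(B)\le1$ or $\ell(9B)\le2$;
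\item \emph{isolated} if it is not soft and $\ell(9B\setminus B)\le1$.
\end{itemize}
Some candidates may be neither.

\paragraph{Regions.}
Order the isolated balls by non-decreasing radius, breaking ties arbitrarily. For an
isolated $H$, form the intersection graph of $H$ and the isolated balls preceding it. The
\emph{region} $R(H)$ is the union of the balls in the connected component of $H$. Write
$R(\cH)=\bigcup_{H\in\cH}R(H)$.

\paragraph{Penalties.}
Let $Y\subseteq Q$ be the union of the soft balls. A \emph{penalty} is a function
$w:Y\to\R_{\ge0}^m$, extended by $w(p)=\infty$ on $Q\setminus Y$. It is \emph{sound} if
there is a fractional $1$-cover $x$ of $Y$ by soft balls such that
\begin{equation}\label{eq:sound}
\sum_{S\text{ soft},\ S\subseteq Z}x_S\,c(S)\le w(Z)\qquad\text{for every }Z\subseteq Y.
\end{equation}
For each penalty in a list of sound penalties, the algorithm looks for a family $\cH$ of
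isolated balls with
\begin{equation}\label{eq:dp}
c(\cH)+w\big(Q\setminus R(\cH)\big)\le L .
\end{equation}

\begin{algorithm}[H]
\caption{\Cover}\label{alg:cover}
\begin{algorithmic}[1]
\ForAll{guesses $(\cG,s)$}
  \State Compute the soft balls, the isolated balls and their regions
  \ForAll{penalties $w$ in the list of Lemma~\ref{lem:penalty}}
    \If{dynamic programming finds $\cH$ satisfying \eqref{eq:dp}}
      \State $Z\gets Q\setminus\bigcup_{H\in\cH}7H$
      \State Find a fractional $1$-cover of $Z$ by soft balls, of cost at most $L-c(\cH)$
      \State Round it to families $\cF,\cE$ by Lemma~\ref{lem:round}(a)
      \State Replace each $E\in\cE$ with $\sigma(E)>1$ by the cover of $9E$ from
             Lemma~\ref{lem:round}(b), obtaining $\cE'$
      \State \Return $\cG\cup\cH\cup\cF\cup\cE'$
    \EndIf
  \EndFor
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

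\subsection{\Multi}\label{sec:multi}

Smoothness can be applied along a sequence of configurations. Accordingly, define
\[
\kappa(\x,\x')=\max_{\x=\x_0,\x_1,\dots,\x_j=\x'}\
\prod_{i=1}^j\max\{0,\,1-\epsilon d(\x_{i-1},\x_i)\}.
\]
Appendix~\ref{app:smooth} shows that $\rho=1-\kappa$ is a metric on $\X$.

For a target loss $\Delta<1$, form a covering instance with $V=P=\X$ and this metric. For
each pair $(\x,b)$ with $\phi(b)\ge1-\Delta$, include a candidate with center $\x$, cost
$c(\x,b)$, and radius
\begin{equation}\label{eq:radius}
r_b=1-\frac{1-\Delta}{\phi(b)} .
\end{equation}
\Multi{} runs \Cover{} on the targets of the form $1-\phi(b)\kappa(\x,\x')<1$, in
increasing order. At the first success it trains each selected center to the highest
fidelity selected for it. If every call fails, it returns the empty schedule.

\section{Theoretical Results}

\subsection{Analysis of \Cover}

The first lemma provides a good guess. The other three hold for every guess.

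\begin{lemma}[Reserve]\label{lem:reserve}
Suppose a $1$-cover of cost at most $K$ exists. Then for some guess $(\cG,s)$ there is a
$1$-cover $\cO$ of $Q$, consisting of soft and isolated balls, with
$c(\cG)+c(\cO)+qs\le K$.
\end{lemma}

\begin{lemma}[Geometry]\label{lem:geometry}
The regions form a laminar family. Every isolated ball $H$ satisfies
$H\subseteq R(H)\subseteq3H$, and every soft ball that meets $R(H)$ is contained in $7H$.
\end{lemma}

\begin{lemma}[Penalties]\label{lem:penalty}
Let $M=8(m+1)NW$. In time $(NW)^{O(m^2)}$ one can compute a list of sound penalties, with
values in $\frac1M\Z^m$ on $Y$, that has the following property. For every family $\cF$
of soft balls, with union $U$, some $w$ in the list satisfies
$w(U)\le c(\cF)+\frac14\one$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $Z\subseteq Q$. The following can be done in polynomial time.
\begin{enumerate}
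\item[(a)] Given a fractional $1$-cover $x$ of $Z$, find families $\cF,\cE$ in its support
such that $\cF\cup\cE$ is a $9$-cover of $Z$, $c(\cF)\le\sum_Bx_Bc(B)$, and $|\cE|\le m$.
\item[(b)] Find a $9$-cover of $Z$ of total size at most $\ell(Z)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:cover}
\Cover{} runs in time $(NW)^{O(m^3)}$. Any family it returns is an $11$-cover of cost at
most $K$. It returns a family whenever a $1$-cover of cost at most $K$ exists.
\end{theorem}

\paragraph{Proof idea.}
For the guess of Lemma~\ref{lem:reserve}, some penalty charges essentially no more than
the soft balls of $\cO$ cost. The isolated balls of $\cO$ therefore
satisfy~\eqref{eq:dp}. The dynamic program may find quite different isolated balls, but
soundness and Lemma~\ref{lem:geometry} show that any solution of~\eqref{eq:dp} can be
completed fractionally. Rounding leaves at most $m$ extra soft balls, and the reserve pays
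for them. Appendix~\ref{app:proofs} proves the lemmas and the theorem.

\begin{corollary}\label{cor:clustering}
Fix $\eta>0$. Each of the following has a deterministic polynomial-time algorithm.
\begin{enumerate}
\item[(a)] For fixed $m$ and arbitrary non-negative rational costs and budgets: finding an
$11$-cover of cost at most $(1+\eta)K$, whenever a $1$-cover of cost at most $K$ exists.
\item[(b)] An $11$-approximation for Non-Uniform $k$-Center with a fixed number of radii.
Here one opens at most $k_j$ balls of radius $\alpha r_j$ for each $j$, and minimizes
$\alpha$.
\item[(c)] An $11(1+\eta)$-approximation for covering by at most $k$ balls so as to
minimize $(\sum_ir_i^h)^{1/h}$, for any fixed integer $h\ge1$.
\end{enumerate}
Parts (b) and (c) also hold with a fixed number of color classes, each with its own outlier
limit, and a fixed number of knapsack constraints on the centers with polynomially bounded
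integer data. These constraints are met exactly.
\end{corollary}

\subsection{Analysis of \Multi}

For a schedule $\bb$, define
\[
\Delta(\bb)=1-\min_{\x'\in\X}\max_{\x\in\X}\phi(b_\x)\,\kappa(\x,\x').
\]

\begin{theorem}\label{thm:minimax}
Every schedule $\bb$ has loss at most $\Delta(\bb)$, and $\Delta^\star$ equals the minimum
of $\Delta(\bb)$ over feasible schedules.
\end{theorem}

\paragraph{Proof idea.}
The assumptions transfer a $\phi\kappa$ fraction of the optimum to each run. For the
converse, answer every query with one constant. Then place a peak at the configuration
that the resulting schedule covers worst. The details are in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:uvp}
\Multi{} runs in time $(nTmW)^{O(m^3)}$ and returns a feasible schedule with loss at most
$11\Delta^\star$.
\end{theorem}

\paragraph{Proof idea.}
With the radii~\eqref{eq:radius}, a schedule with $\Delta(\bb)\le\Delta$ is a $1$-cover,
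and an $11$-cover gives a schedule with loss at most $11\Delta$. See
Appendix~\ref{app:uvp}.

\subsection{Hardness Barriers}

The following reductions are standard in kind; compare~\cite{hs,cllw}. They show which
hypotheses of Theorems~\ref{thm:cover} and~\ref{thm:uvp} are needed.

\begin{theorem}\label{thm:hard}
It is NP-hard to achieve dilation below $3$, even for $m=1$ and unit costs. Moreover, fix
any $C\ge1$. Achieving dilation $C$, or computing a schedule of loss at most
$C\Delta^\star$, is
\begin{enumerate}
\item[(a)] NP-hard for $m=2$ when costs are written in binary;
\item[(b)] NP-hard when $m$ is part of the input, and $\mathrm{W}[1]$-hard with parameter
$m$, even for polynomially bounded budgets.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea.}
Groups of options placed far apart force one choice per group, and the budgets encode a
hard selection problem. See Appendix~\ref{app:hard}.

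\section{Conclusion}

Worst-case multi-fidelity allocation in a Lipschitz space is a ball covering problem. For
any fixed number of polynomially bounded budgets, it can be approximated within $11$
without exceeding a budget, however many radii or fidelity levels there are. The best
dilation remains open. The running time is polynomial but not practical. The probing
guarantee uses known $\epsilon$ and $\phi$ and compares with deterministic algorithms, so
randomized benchmarks and unknown progress functions are natural next questions.

\appendix

\section{Assumption~\ref{as:smooth}}\label{app:smooth}

Every factor in the definition of $\kappa$ lies in $[0,1]$. The maximum is therefore
attained on a sequence without repetitions, and the Floyd--Warshall algorithm computes it
in polynomial time.

\begin{lemma}\label{lem:kappa}
For all $\x,\x',\x''$ we have $\kappa(\x,\x'')\ge\kappa(\x,\x')\kappa(\x',\x'')$. The
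function $1-\kappa$ is a metric. Every admissible $A$ satisfies
$A(\x,b)\ge\kappa(\x,\x')A(\x',b)$.
\end{lemma}

\begin{proof}
Concatenating sequences proves the first claim. The function $\kappa$ is symmetric and
equals $1$ exactly on the diagonal. The triangle inequality for $1-\kappa$ follows from
the first claim and $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$. Since $A\ge0$,
Assumption~\ref{as:smooth} also holds with the factor $\max\{0,1-\epsilon d\}$. Applying
it along a maximizing sequence proves the last claim.
\end{proof}

\section{Proofs}\label{app:proofs}

We use the following consequence of the triangle inequality. If
$B[t]\cap B'[1]\ne\emptyset$, then $\rho(z_B,z_{B'})\le t\,r_B+r_{B'}$, and hence
\begin{equation}\label{eq:near}
r_{B'}\le r_B\ \Longrightarrow\ B'[1]\subseteq B[t+2],
\qquad
r_{B'}\ge r_B\ \Longrightarrow\ B[1]\subseteq B'[t+2].
\end{equation}

\subsection{Lemma~\ref{lem:reserve}}

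\begin{proof}
Start with a $1$-cover $\cO$ of cost at most $K$ and with $\cG=\emptyset$. For a ball $B$
of the current family $\cO$, let
\[
\mathcal N(B)=\{B'\in\cO\setminus\{B\}:\ B'[1]\subseteq B[11]\}.
\]
For each $a=1,\dots,m$, repeat the following step $q$ times, stopping if $\cO$ becomes
empty. Choose $B\in\cO$ maximizing $c_a(\mathcal N(B))$, delete $\mathcal N(B)$ from
$\cO$, and move $B$ from $\cO$ to $\cG$.

From now on $\cO$ and $\mathcal N$ refer to the final family. Set
$s_a=\max_{B\in\cO}c_a(\mathcal N(B))$, with $s=0$ if $\cO$ is empty. Then $|\cG|\le mq$
and $s\le K$, so $(\cG,s)$ is a guess. Every removed ball lies inside some $G[11]$ with
$G\in\cG$, so $\cO$ is a $1$-cover of $Q$.

The families $\mathcal N(B)$ only shrink during the process. Thus, if $\cO$ is nonempty,
each of the $q$ steps for coordinate $a$ deleted balls of total cost at least $s_a$ in
that coordinate. In all cases $c(\cG)+c(\cO)+qs\le K$.

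It remains to show that a ball $B\in\cO$ that is not soft is isolated. Consider any
$B'\in\cO\setminus\{B\}$ that meets $9B$. If $r_{B'}\ge r_B$, then~\eqref{eq:near} gives
$B\in\mathcal N(B')$. This implies $c(B)\le s\le\theta$ and so $\sigma(B)\le1$, a
contradiction. Hence $r_{B'}<r_B$, and~\eqref{eq:near} gives $B'\in\mathcal N(B)$. It
follows that $\mathcal N(B)$ is a $1$-cover of $9B\setminus B$. Its cost is at most
$s\le\theta$, so $\ell(9B\setminus B)\le1$ by~\eqref{eq:size}.
\end{proof}

\subsection{Lemma~\ref{lem:geometry}}

\begin{proof}
By subadditivity, every isolated ball $H$ satisfies
\begin{equation}\label{eq:heavy}
\ell(H)\ge\ell(9H)-\ell(9H\setminus H)>2-1=1 .
\end{equation}
In particular, $H$ is nonempty.

\emph{Size of a region.} We show that every ball in the component of $H$ meets $H$, by
induction along paths from $H$. Suppose $H'$ meets $H$ and $H''$ meets $H'$, where both
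are isolated and have radius at most $r_H$. By~\eqref{eq:near}, $H'\subseteq3H$, and then
$H''\subseteq5H$. If $H''$ missed $H$, it would lie in $9H\setminus H$. That would give
$\ell(H'')\le1$, contrary to~\eqref{eq:heavy}. So $H''$ meets $H$. Applying
\eqref{eq:near} once more gives $H\subseteq R(H)\subseteq3H$.

\emph{Laminarity.} Suppose $H'$ precedes $H$ and their regions intersect. The component
defining $R(H')$ is connected in the graph defining $R(H)$, and one of its balls meets a
ball in the component of $H$. Hence $R(H')\subseteq R(H)$.

\emph{Soft neighbors.} Let a soft ball $S$ meet $R(H)\subseteq3H$, so that
$\rho(z_S,z_H)\le r_S+3r_H$. Suppose $r_S\ge2r_H$. Then $r_S+4r_H\le3r_S$ and
$r_S+12r_H\le9r_S$, so
\[
H\subseteq3S\qquad\text{and}\qquad9H\subseteq9S .
\]
If $\sigma(S)\le1$, the first inclusion gives $\ell(H)\le1$, contrary
to~\eqref{eq:heavy}. If $\ell(9S)\le2$, the second gives $\ell(9H)\le2$, although $H$ is
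not soft. Therefore $r_S<2r_H$, and every point of $S$ is within $3r_H+2r_S\le7r_H$ of
$z_H$.
\end{proof}

\subsection{Lemma~\ref{lem:penalty}}

\begin{proof}
Throughout this proof, $S$ ranges over the soft balls. Let
$\Lambda=\{\frac1M,\frac2M,\dots,1\}^m$.

\emph{One price vector.} For $\lambda\in\Lambda$, solve the dual pair
\[
\min\Big\{\sum_S(\lambda\cdot c(S))\,x_S:\ x\ge0,\ \sum_{S\ni p}x_S\ge1\ \ \forall p\in Y\Big\},
\qquad
\max\Big\{y(Y):\ y\ge0,\ y(S)\le\lambda\cdot c(S)\ \ \forall S\Big\}.
\]
Let $x,y$ be optimal. Truncating $x$ at $1$ preserves optimality, so assume $x\le\one$.
Complementary slackness gives
\begin{equation}\label{eq:cs}
x_S>0\ \Longrightarrow\ y(S)=\lambda\cdot c(S),
\qquad
y_p>0\ \Longrightarrow\ \sum_{S\ni p}x_S=1 .
\end{equation}
Spread the cost vector of each ball over its clients in proportion to $y$:
\[
w^\lambda(p)=\sum_{S\ni p,\ c(S)\ne0}\frac{y_p}{\lambda\cdot c(S)}\,x_S\,c(S).
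\]
The denominators are positive because $\lambda>0$. By the first part of~\eqref{eq:cs}, the
shares of a ball $S$ add up to exactly $x_Sc(S)$. Hence~\eqref{eq:sound} holds, so
$w^\lambda$ is sound, and also $w^\lambda(Y)\le NW\one$. By the second part
of~\eqref{eq:cs},
\begin{equation}\label{eq:price}
\lambda\cdot w^\lambda(p)\le y_p\qquad\text{for all }p\in Y.
\end{equation}

\emph{The list.} Take all choices of $\lambda_0,\dots,\lambda_m\in\Lambda$ and
$\alpha_0,\dots,\alpha_m\in\{0,\frac1M,\dots,1\}$ with $\sum_i\alpha_i\ge1$. For each
choice, form $\sum_i\alpha_iw^{\lambda_i}$ and round every entry up to a multiple of
$1/M$. Soundness is preserved by convex combinations, since we can combine the covers in
the same way. It is also preserved by increasing the penalty. So all listed penalties are
sound. There are at most $(M+1)^{(m+1)^2}=(NW)^{O(m^2)}$ of them.

\emph{A good member.} Fix a family $\cF$ of soft balls with union $U$, and put
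$v^\lambda=w^\lambda(U)-c(\cF)$. Its entries lie in $[-NW,NW]$. With $y$ the dual solution
for $\lambda$, inequality~\eqref{eq:price} and dual feasibility give
\[
\lambda\cdot w^\lambda(U)\le y(U)\le\sum_{S\in\cF}y(S)\le\lambda\cdot c(\cF).
\]
Thus $\lambda\cdot v^\lambda\le0$ for every $\lambda\in\Lambda$.

For every probability vector $\mu\in\R^m$ there is $\lambda\in\Lambda$ with
$\|\mu-\lambda\|_\infty\le1/M$, and then $\mu\cdot v^\lambda\le mNW/M$. By the minimax
theorem, some convex combination of the vectors $v^\lambda$ is at most $(mNW/M)\one$. By
Carath\'eodory's theorem, $m+1$ terms suffice.

Take the same combination $w$ of the penalties $w^\lambda$. Rounding its coefficients up
to multiples of $1/M$ adds at most $(m+1)NW/M$ to each coordinate of $w(U)$. Rounding its
entries up adds at most $N/M$. The result is in the list and satisfies
\[
w(U)\le c(\cF)+\frac{(2m+2)NW}{M}\one=c(\cF)+\tfrac14\one .\qedhere
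\]
\end{proof}

\subsection{Lemma~\ref{lem:round}}

\begin{proof}[Proof of (a)]
Consider only balls in the support of $x$. Round each positive radius up to an integer
power of $2$, and leave zero radii unchanged. Let $D_1<\dots<D_h$ be the resulting values.
A ball has \emph{level} $j$ if its radius rounds to $D_j$. For such a ball $B$ we have
$r_B\le D_j\le2r_B$. Also $\sum_{i\le j}D_i\le2D_j$. Membership in a ball still refers to
its original radius. Let $u_j(p)$ be the total $x$-mass of the balls of level at most $j$
that contain $p$, with $u_0=0$.

\emph{Building a tree.} Set $Z_0=Z$. For $j=1,\dots,h$, scan $Z_{j-1}$ in non-decreasing
order of $u_{j-1}$. When an unassigned point is reached, put it in $Z_j$. Assign to it all
unassigned points of $Z_{j-1}$ within distance $2D_j$, including itself. Points of $Z_j$
are more than $2D_j$ apart, so a ball of level $j$ contains at most one of them.

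For $p\in Z$, let $p_0=p$, and let $p_j\in Z_j$ be the point to which $p_{j-1}$ is
assigned. Define
\[
\cP(p)=\bigcup_{j=1}^h\{B:\ B\text{ has level }j\text{ and }p_j\in B\}.
\]
Fix one order of all balls by non-increasing level, and read each $\cP(p)$ as a list in
this order. The lists have three properties.
\begin{enumerate}
\item[(i)] If $B\in\cP(p)$, then $p\in9B$. Indeed, if $B$ has level $j$, then
$\rho(p,p_j)\le2\sum_{i\le j}D_i\le8r_B$ and $p_j\in B$.
\item[(ii)] We have $x(\cP(p))\ge1$. The scanning order gives
$u_{j-1}(p_{j-1})\ge u_{j-1}(p_j)$. By induction on $j$, the balls of $\cP(p)$ of level at
most $j$ therefore have mass at least $u_j(p_j)$. Finally, $u_h(p_h)\ge1$.
\item[(iii)] Two lists containing $B$ agree up to and including $B$. If $B$ has level $j$
and lies in $\cP(p)\cap\cP(p')$, then $p_j=p'_j$, so $p_i=p'_i$ for all $i\ge j$.
\end{enumerate}

\emph{Choosing a vertex.} By (ii), the polyhedron
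\[
\Big\{\xi\ge0:\ \xi(\cP(p))\ge1\ \ \forall p\in Z,\quad
\sum_B\xi_Bc(B)\le\sum_Bx_Bc(B)\Big\}
\]
is nonempty. Compute a vertex $\xi$. For $p\in Z$, let $B_p$ be the first ball of $\cP(p)$
at which the running sum of $\xi$ is at least $1$. Put $\mathcal T=\{B_p:p\in Z\}$, which
is a subset of $\operatorname{supp}\xi$.

If the constraint of $p$ is tight, then $\xi$ vanishes on the balls after $B_p$ in
$\cP(p)$. By (iii), the restriction of this constraint to $\operatorname{supp}\xi$ is then
determined by $B_p$. So the tight covering and budget constraints, restricted to the
support, have rank at most $|\mathcal T|+m$. Since $\xi$ is a vertex,
$|\operatorname{supp}\xi|\le|\mathcal T|+m$.

Let $\cE=\operatorname{supp}\xi\setminus\mathcal T$ and $\cF=\{B:\xi_B\ge1\}$. Then
$|\cE|\le m$ and $c(\cF)\le\sum_Bx_Bc(B)$. For $p\in Z$, let $B$ be the first ball of
$\cP(p)$ with $\xi_B>0$. If $B\notin\cE$, then $B=B_{p'}$ for some $p'$. By (iii), the
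running sum at $B$ in $\cP(p')$ equals $\xi_B$, so $\xi_B\ge1$. Thus $B\in\cF\cup\cE$, and
$p\in9B$ by (i).
\end{proof}

\begin{proof}[Proof of (b)]
Let $x,y$ be optimal primal and dual solutions of the program defining $\ell(Z)$. Every
ball with $x_B>0$ satisfies $\sigma(B)=y(3B\cap Z)$. Scan these balls by non-increasing
radius. Keep $B$ if $3B\cap Z$ is disjoint from the corresponding sets of the balls already
kept. The kept balls have total size at most $y(Z)=\ell(Z)$.

Each $p\in Z$ lies in $3B'$ for some scanned ball $B'$. Either $B'$ is kept, or $3B'$ meets
$3B$ for a kept $B$ with $r_B\ge r_{B'}$. In the second case,
$\rho(p,z_B)\le6r_{B'}+3r_B\le9r_B$.
\end{proof}

\subsection{Theorem~\ref{thm:cover}}

\begin{proof}
\emph{The dynamic program.} If $Q$ is empty, \eqref{eq:dp} is solvable exactly when
$L\ge0$. Otherwise, the set $Q$, its singletons and the regions form a rooted tree under
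inclusion, by Lemma~\ref{lem:geometry}. Removing from $\cH$ a ball whose region lies in
that of another member does not increase the left side of~\eqref{eq:dp}. We may therefore
require pairwise disjoint regions.

For a node $I$, store all vectors at most $L$ of the form $c(\cH)+w(I\setminus R(\cH))$,
where the regions of $\cH$ are disjoint and lie in $I$. Store one witness $\cH$ for each.
These are exactly the vectors at most $L$ among the following:
\begin{itemize}
\item $c(H)$, for an isolated ball with $R(H)=I$;
\item $w(p)$, if $I=\{p\}$;
\item a sum of one stored vector from each child of $I$, if $|I|>1$.
\end{itemize}
All stored entries are multiples of $1/M$ in $[0,W]$, so a table has at most $(MW+1)^m$
vectors. Children are combined one at a time, discarding partial sums that are not at most
$L$. The table at the root decides~\eqref{eq:dp} in time $(NW)^{O(m)}$.

\emph{Running time.} There are at most $(N+1)^{2m^3}(W+1)^m$ guesses, and each has
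$(NW)^{O(m^2)}$ penalties. The total time is $(NW)^{O(m^3)}$.

\emph{Any solution of~\eqref{eq:dp} can be completed.} Suppose $\cH$
satisfies~\eqref{eq:dp}, and let $Z'=Q\setminus R(\cH)$. Since $w(Z')$ is finite,
$Z'\subseteq Y$. Let $x$ witness the soundness of $w$.

The set $Z$ in Algorithm~\ref{alg:cover} lies in $Z'$. A soft ball containing a point of
$Z$ cannot meet $R(\cH)$, because Lemma~\ref{lem:geometry} would then place it inside some
$7H$ with $H\in\cH$. So the restriction of $x$ to the soft balls contained in $Z'$ is a
fractional $1$-cover of $Z$. By~\eqref{eq:sound} and~\eqref{eq:dp}, its cost is at most
$w(Z')\le L-c(\cH)$. Hence the algorithm can find such a cover by linear programming, and
Lemma~\ref{lem:round}(a) gives $c(\cH)+c(\cF)\le L$.

Each $E\in\cE$ is soft. Either $\sigma(E)\le1$ and it is kept, or $\ell(9E)\le2$ and it is
replaced by a $9$-cover of $9E$ of size at most $2$. Thus $\cF\cup\cE'$ is a $9$-cover of
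$Z$, and $\sigma(\cE')\le2m$. By~\eqref{eq:size},
\[
c(\cE')\le2m^2\theta=qs+\tfrac12\one .
\]
The output therefore costs at most
\[
c(\cG)+L+qs+\tfrac12\one=K+\tfrac34\one .
\]
Costs and budgets are integers, so it costs at most $K$. It covers $P\setminus Q$ with
dilation $11$, $Q\setminus Z$ with dilation $7$, and $Z$ with dilation $9$.

\emph{A solution of~\eqref{eq:dp} exists.} Suppose a $1$-cover of cost at most $K$ exists.
Take the guess and the family $\cO$ from Lemma~\ref{lem:reserve}. Split $\cO$ into its
isolated balls $\cH^\star$ and its soft balls $\cF^\star$. Let $U$ be the union of
$\cF^\star$, and let $w$ be the penalty that Lemma~\ref{lem:penalty} provides for it. Since
$H\subseteq R(H)$, we have $Q\setminus R(\cH^\star)\subseteq U$. Hence
\[
c(\cH^\star)+w\big(Q\setminus R(\cH^\star)\big)\le c(\cO)+\tfrac14\one\le L .
\]
The algorithm therefore returns a family at this iteration or earlier.
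\end{proof}

\subsection{Corollary~\ref{cor:clustering}}

\begin{proof}
(a) Discard candidates with $c(B)\not\le K$, and then ignore coordinates with $K_a=0$.
Replace $c_a(B)$ by $\lfloor Nc_a(B)/(\eta K_a)\rfloor$ and $K_a$ by
$\lfloor N/\eta\rfloor$. Feasible families stay feasible. A returned family has at most
$N$ balls, so its true cost in coordinate $a$ is at most
$(N/\eta+N)\eta K_a/N=(1+\eta)K_a$.

For (b) and (c), each knapsack constraint becomes one budget. Each color class also becomes
one budget, equal to its outlier limit. At every client we add a candidate of radius zero
that costs one unit in each of the client's colors. Dilation does not change these
candidates, and choosing one declares that client an outlier.

(b) The optimal $\alpha$ is zero or a ratio of a distance to a positive radius, so we try
all such values. For each allowed center and each $j$, include a candidate of radius
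$\alpha r_j$ that uses one unit of a budget $k_j$. Apply Theorem~\ref{thm:cover}, and keep
the smallest value that succeeds.

(c) We may assume that all radii are distances and that $k$ is at most the number of
points. Guess the largest optimal radius $r_{\max}$. Include all allowed balls of radius
$r\le r_{\max}$, each using one unit of a budget $k$. If $r_{\max}=0$, apply
Theorem~\ref{thm:cover} directly. Otherwise add a coordinate with cost
$\lceil(k/\eta)(r/r_{\max})^h\rceil$. As its budget, guess the optimum's total in this
coordinate, which is an integer at most $k(k/\eta+1)$.

Let $v$ be the optimal objective value. For the correct guesses, the returned radii satisfy
\[
\sum_ir_i^h\le v^h+\eta\,r_{\max}^h\le(1+\eta)v^h
\]
before dilation. Multiplying them by $11$ proves the claim.
\end{proof}

\subsection{Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
Let $\x^\star$ attain $\mathrm{OPT}$. Assumption~\ref{as:progress} and
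Lemma~\ref{lem:kappa} give
\[
A(\x,b_\x)\ge\phi(b_\x)\,\kappa(\x,\x^\star)\,\mathrm{OPT}.
\]
Maximizing over $\x$ shows that $\bb$ has loss at most $\Delta(\bb)$.

Conversely, let $\Delta_0$ be the minimum of $\Delta(\bb)$ over feasible schedules, and put
$v=1-\Delta_0$. Run any deterministic algorithm on the admissible function with
$A_0(\x,b)=v$ for all $b\ge1$. Let $\bb$ be its final schedule. Since
$\Delta(\bb)\ge\Delta_0$, there is $\x^\star$ with
$\phi(b_\x)\kappa(\x,\x^\star)\le v$ for all $\x$. Define
\[
A_1(\x,b)=\max\{v,\ \phi(b)\,\kappa(\x,\x^\star)\}\quad(b\ge1),\qquad A_1(\x,0)=0 .
\]
This function is monotone in $b$. Both terms of the maximum satisfy
Assumption~\ref{as:smooth}, the second by the first claim of Lemma~\ref{lem:kappa}, and
hence so does their maximum. For $b\ge1$ we also have
\[
\phi(b)A_1(\x,T)=\max\{\phi(b)v,\ \phi(b)\kappa(\x,\x^\star)\}\le A_1(\x,b).
\]
So $A_1$ is admissible.

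Since $\phi$ is non-decreasing, $A_1(\x,b)=A_0(\x,b)$ whenever $b\le b_\x$. The algorithm
therefore behaves identically on $A_1$ and obtains value at most $v$. But
$A_1(\x^\star,T)=1$, so its loss is at least $\Delta_0$.
\end{proof}

\subsection{Theorem~\ref{thm:uvp}}\label{app:uvp}

\begin{proof}
There are at most $n^2T$ targets, each with at most $nT$ candidates, which gives the
running time. Keeping one selected fidelity per center does not increase the cost, so the
output is feasible. If $\Delta^\star=1$, there is nothing more to prove.

Otherwise, Theorem~\ref{thm:minimax} shows that $\Delta^\star$ is one of the targets. For
$\Delta<1$, the inequality $\phi(b)\kappa(\x,\x')\ge1-\Delta$ holds exactly when $(\x,b)$
is a candidate and $\rho(\x,\x')\le r_b$. An optimal schedule thus gives a $1$-cover within
budget at target $\Delta^\star$. By Theorem~\ref{thm:cover}, the first success occurs at
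some $\Delta\le\Delta^\star$.

Every $\x'$ is then within $11r_b$ of the center of a selected candidate $(\x,b)$, so
\[
\phi(b)\,\kappa(\x,\x')\ge\phi(b)(1-11r_b)=11(1-\Delta)-10\phi(b)\ge1-11\Delta .
\]
Training $\x$ to a higher fidelity preserves this bound. Hence the output satisfies
$\Delta(\bb)\le11\Delta^\star$, and Theorem~\ref{thm:minimax} completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
For the first claim, take a Set Cover instance. The clients are its elements, and each set
is the center of a candidate of radius $1$ and cost $1$. A set is at distance $1$ from its
elements and $3$ from all other elements. The remaining distances between distinct points
are $2$. A cover with dilation in $[1,3)$ is exactly a set cover.

For the other claims, consider the following selection problem. Given groups of vectors in
$\Z_{\ge0}^m$, choose one vector from each group so that the sum is at most $K$. It reduces
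to both of our problems.

For covering, use one client per group and one candidate of radius zero at that client per
vector. Dilation then has no effect. For UVP, let $T=\epsilon=1$ and use one configuration
per vector, with that vector as its cost. Set distances to $1/(2C)$ within groups and to
$1$ between groups. A schedule has loss at most $1/(2C)$ if it evaluates a configuration in
every group. Otherwise it has loss $1$, as the function equal to $1$ on a missed group and
$0$ elsewhere shows. A $C$-approximation therefore decides the selection problem.

(a) Given a Partition instance $a_1,\dots,a_g$ with sum $2S$, use the groups
$\{(a_i,0),(0,a_i)\}$ and $K=(S,S)$.

(b) Given a $k$-Clique instance on vertices $\{1,\dots,\nu\}$, use one group for each
$i\le k$, which chooses a vertex $v_i$. Use one group for each $i<j$, which chooses an
ordered pair $(u,u')$ of adjacent vertices. The equality $v_i=u$ is enforced by the two
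budgets
\[
v_i+(\nu-u)\le\nu,\qquad(\nu-v_i)+u\le\nu ,
\]
and $v_j=u'$ is enforced in the same way. A feasible selection is exactly an ordered
$k$-clique. There are $m=2k(k-1)$ budgets, each equal to $\nu$, which proves both
statements in (b).
\end{proof}

\end{document}
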